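# Asymptotically Exact VC Dimension Bounds for Read-k Neurons of Bounded Order and Moderate Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the VC dimension of sparse higher-order neurons depends on the order of interaction among their inputs. Consider neurons on $n$ real inputs in which each variable occurs in at most $k$ monomials, each monomial contains at most $s$ variables, and no exponent exceeds $d$. Put $L=\frac1s\log_2(n^{s-1}d^s/k)$. We show that the VC dimension and the pseudo dimension are $kn(L\pm O(\log(sL)))$ whenever $L\ge2$ and $d^s\le kn^{(s+1)/2}$. For unrestricted order and $d\le\sqrt n$ this gives $kn(\log_2(nd)\pm O(\log\log(kn)))$, which shows how far an upper bound of Schmitt can be improved. Read-once neurons of degree $n$ without any interaction have VC dimension asymptotic to $n\log_2n$. For fixed total degree $s\ge2$ and $k=o(n^{s-1})$ the VC dimension is asymptotic to $(kn/s)\log_2(n^{s-1}/k)$, even if the inputs are confined to any two given values.

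## 1 Introduction

A higher-order neuron classifies its input by the sign of a polynomial. Since the number of possible monomials is enormous, such a neuron is usually required to be sparse, and its Vapnik-Chervonenkis (VC) dimension then measures how many examples are needed to train it [1]. Schmitt [8] studied the requirement that each of the $n$ variables occur in at most $k$ monomials. For these read-$k$ neurons, with exponents at most $d$, he obtained the upper bound $2kn\log(2edkn)$ and the lower bounds $\Omega(n\log n)$ and $\Omega(k^{0.63}n)$. He concluded that the degree of interaction among the variables is irrelevant and that the size of the exponents matters little.

In this paper we ask exactly what interaction and exponents contribute. An upper bound that does not mention the length of the monomials leaves open whether short monomials can attain it. Indeed, the lower bounds in [8] use monomials of unbounded length, and they use no exponent larger than one.

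Other known bounds do not answer the question. Littlestone [4] found the leading term of the VC dimension of monotone DNF formulas with a given number of short terms. His construction does not control how often a variable occurs, and it needs the input value 0 to switch terms off. Schmitt later gave upper bounds that are independent of the degree [9], and the lower bound $kn+1$ for neurons with $k$ monomials [10]. The bound $\Omega(kn\log k)$ of Csikós, Mustafa and Kupavskii [2] for unions of $k$ halfspaces in dimension $n\ge4$ carries over to neurons by taking logarithms of the inputs. These last two lower bounds limit neither the length of the monomials nor the exponents.

We introduce a fourth parameter, the order $s$, which bounds the number of variables in a monomial. Section 2 fixes the terminology. In Section 3 we sharpen the counting argument of [8] and show that an occurrence of a variable is worth at most about

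$$L=\frac1s\log\frac{n^{s-1}d^s}{k}\tag{1}$$

bits. Our main results, in Section 4, are matching lower bounds for $d^s\le kn^{(s+1)/2}$. The following table lists three consequences, each exact up to a factor $1+o(1)$.

| Read-$k$ neurons | Conditions | VC dimension |
|---|---|---|
| unrestricted order | $d\le\sqrt n$, $\log k\le n^{o(1)}$ | $kn\log(nd)$ |
| total degree at most $s$ | $s\ge2$ fixed, $k=o(n^{s-1})$ | $(kn/s)\log(n^{s-1}/k)$ |
| order one | $d/k\to\infty$, $d\le kn$ | $kn\log(d/k)$ |

In the range of the first row, the factor 2 and the $k$ inside the logarithm can be removed from Schmitt's bound, and the resulting leading term is optimal. By the second row, limiting a read-once neuron to total degree $s$ leaves the fraction $1-1/s$ of the value $n\log n$. This row remains valid on every two-letter input alphabet, including $\{-1,1\}$ and $\{1,2\}$, where no monomial can be switched off. By the third row, exponents can replace interaction entirely. The neurons $w_0+\sum_iw_ix_i^{a_i}$ with $a_i\le n$ have asymptotically the same VC dimension as multilinear read-once neurons of unrestricted order. Section 5 discusses what remains open.

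## 2 Basic Definitions

We write $[n]=\{1,\dots,n\}$ and take logarithms to base 2. Constants in $O$-terms are absolute.

A *higher-order neuron* is a real linear combination of monomials in $x_1,\dots,x_n$, possibly including the constant monomial. Its set of monomials is its *structure*. It is *read-$k$* if no variable occurs in more than $k$ monomials, and it has *individual degree $d$* if no exponent exceeds $d$. It has *order $s$* if no monomial contains more than $s$ distinct variables. We denote by $\mathcal N(n,k,d,s)$ the class of neurons satisfying these three conditions. For $s\ge n$ the last condition is void, and we obtain the class studied in [8].

A neuron $f$ classifies $x$ according to whether $f(x)\ge0$. A class *shatters* a finite set if it induces all dichotomies of the set, and its *VC dimension* is the largest size of a shattered set. The *pseudo dimension* is defined in the same way, except that each point $x$ may be given its own fixed threshold in place of 0. It is at least the VC dimension. It does not change if a strictly increasing continuous activation function, such as the standard sigmoid, is applied to the output. We prove upper bounds for the pseudo dimension and lower bounds for the VC dimension, so all results apply to both quantities and to the pseudo dimension of sigmoidal neurons.

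Besides Hall's marriage theorem we use two standard facts.

* A vector space of functions of dimension at most $r$ has pseudo dimension at most $r$. By Sauer's lemma it therefore induces at most $\sum_{i\le r}\binom mi$ dichotomies on $m$ points with fixed thresholds (see [1]).
* A nontrivial linear combination of $t+1$ real exponential functions with distinct positive bases has at most $t$ real zeros, counted with multiplicity (see [6, Part V]).

## 3 Upper Bounds

As in [8], we count the dichotomies structure by structure. The gain comes from charging each monomial for the occurrences of variables that it uses.

**Theorem 1** *Let $L\ge1$ be any number that is at least the right-hand side of (1). Then $\mathcal N(n,k,d,s)$ has pseudo dimension at most $kn(L+2\log L+13)$.*

The proof rests on a weighted count of the structures.

**Lemma 2** *For $0<\theta,z\le1$, the sum of $\theta^{-|R|}$ over all structures $R$ of $\mathcal N(n,k,d,s)$ is at most*

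$$z^{-kn}\Bigl(1+\frac1\theta\Bigr)\exp\Bigl(\frac1\theta\sum_{j=1}^s\frac{(ndz)^j}{j!}\Bigr).$$

**Proof.** Let $|p|$ be the number of variables in the monomial $p$. The read-$k$ condition gives $\sum_{p\in R}|p|\le kn$, and hence $\theta^{-|R|}\le z^{-kn}\prod_{p\in R}(z^{|p|}/\theta)$. Summing over all sets of admissible monomials yields the bound $z^{-kn}\prod_p(1+z^{|p|}/\theta)$. The constant monomial contributes the factor $1+1/\theta$, and at most $(nd)^j/j!$ monomials have $|p|=j$. □

**Proof of Theorem 1.** Suppose that $m$ points with thresholds are shattered. Put $\theta=1/(4L)$ and $z=\theta2^{-L}$. A structure with $r$ monomials induces at most $\sum_{i\le r}\binom mi\le\theta^{-r}(1+\theta)^m$ dichotomies. The assumption on $L$ gives $ndz\le\theta(kn)^{1/s}$, so $(ndz)^j/\theta\le kn$ for $1\le j\le s$. By Lemma 2,

$$2^m\le(1+\theta)^m\,z^{-kn}\,(1+4L)\,e^{(e-1)kn}.$$

Taking logarithms and using $\log(1+\theta)\le0.37/L$, we obtain

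$$m(1-0.37/L)\le kn(L+2\log L+7).$$

The claim follows since $(1-0.37/L)^{-1}\le1+0.6/L$ and $L+2\log L+7\le10L$. □

The value $L=\log(nd)$ is admissible for every order.

**Corollary 3** *For $nd\ge2$, read-$k$ neurons on $n$ inputs with individual degree $d$ have pseudo dimension at most $kn(\log(nd)+2\log\log(nd)+13)$.*

## 4 Lower Bounds

We describe each shattered set as a list of points, called *tests*, and show that every assignment of strict signs to the tests is realized. The points are then necessarily distinct.

The signs are stored in the choice of variables for the monomials and are read out one bit at a time, as in [4, 8]. To respect the bounds on $k$ and $s$ together, these choices must form permutations, whatever the signs are. The next lemma shows that this costs little. Its proof is the usual probabilistic construction of a disperser (see, e.g., [7]).

**Lemma 4** *For $\nu\ge1024$ let $\nu'=\nu-\lceil\nu/\log\nu\rceil$ and $b=\lfloor\log(\nu/(4\log^2\nu))\rfloor$. There are labelings $\lambda_1,\dots,\lambda_{\nu'}:[\nu]\to\{-1,1\}^b$ such that for all $\sigma_1,\dots,\sigma_{\nu'}\in\{-1,1\}^b$ some permutation $\pi$ of $[\nu]$ satisfies $\lambda_j(\pi(j))=\sigma_j$ for all $j\le\nu'$. The number $B(\nu)=\nu'b$ of signs stored in this way satisfies*

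$$B(\nu)\ge\nu(\log\nu-2\log\log\nu-5).$$

**Proof.** Choose all values $\lambda_j(i)$ independently and uniformly. It suffices to find an injection on $[\nu']$, since this extends to a permutation. If there is none for some choice of the $\sigma_j$, then Hall's theorem provides a set $J$ of $t\le\nu'$ indices and a set $U\subseteq[\nu]$ of size $t-1$ such that $\lambda_j(i)\ne\sigma_j$ for all $j\in J$ and $i\notin U$.

There are at most $\nu^{3t}$ choices for $J$, $U$ and $(\sigma_j)_{j\in J}$. For each choice the event has probability

$$(1-2^{-b})^{t(\nu-t+1)}\le\exp(-t2^{-b}\nu/\log\nu)\le\nu^{-4t}.$$

Since $\sum_{t\ge1}\nu^{-t}<1$, suitable labelings exist. Finally, $B(\nu)\ge\nu(b-2)$ and $b\ge\log\nu-2\log\log\nu-3$. □

We also need a way to select monomials by their exponents. We use Gaussian weights, a device familiar from Viro's patchworking [11] and from the radial basis function approach of [10].

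In Theorems 5 and 7 the variables are divided into $s$ *classes*. Every monomial $p$ contains exactly one variable from each class $l$, with an odd exponent $2\alpha_l+1$. Given an integer $M\ge1$, the *level* of $p$ is

$$\varphi(p)=\sum_{l=1}^sM^{l-1}\alpha_l .$$

For a parameter $T>0$ and *coefficients* $w_p$ we use the neuron $\sum_pw_pe^{-T\varphi(p)^2}p$. To *focus* a point $x$ at $\tau$ means to multiply its components in class $l$ by $e^{T\tau M^{l-1}}$, for every $l$. Completing the square shows that the value of the neuron at the focused point is a positive multiple of

$$\sum_pw_p\,p(x)\,e^{-T(\varphi(p)-\tau)^2}.\tag{2}$$

We will show that each assignment of signs is realized for all sufficiently large $T$. As there are only finitely many assignments, one value of $T$, and hence one set of tests, serves for all of them.

The first construction is suited to small exponents.

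**Theorem 5** *Let $s\ge2$, $\nu\ge1024$ and $c,M,k\ge1$ be integers with $k\le c^{s-1}M^s$. Then $\mathcal N(sc\nu,k,2M-1,s)$ shatters a set of $kc(s-1)B(\nu)$ points.*

**Proof.** Class $l$ consists of the variables $x_{l,a,i}$ with $a\in\mathbb Z_c$ and $i\in[\nu]$. Each level $\varphi\in\{0,\dots,M^s-1\}$ belongs to exactly one vector $\alpha\in\{0,\dots,M-1\}^s$. The subgroup of $\mathbb Z_c^s$ generated by $(1,\dots,1)$ has $c^{s-1}$ cosets. Fix $k$ distinct pairs, each consisting of a level and a coset. A *block* is a pair $(\varphi,\gamma)$, where $\varphi$ is the level of one of these pairs and $\gamma$ lies in its coset. There are $kc$ blocks, and for every $l$ and $a$ exactly $k$ of them have $\gamma_l=a$.

For each block we choose permutations $\pi_2,\dots,\pi_s$ of $[\nu]$ and let $\pi_1$ be the identity. The block contributes the monomials

$$\prod_{l=1}^sx_{l,\gamma_l,\pi_l(j)}^{\,2\alpha_l+1},\qquad j\in[\nu],$$

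with coefficient 1, where $\alpha$ is given by the level. Each variable occurs in exactly $k$ monomials.

There is one test for each block $(\varphi,\gamma)$ and each triple $(l,j,h)$ with $2\le l\le s$, $j\in[\nu']$ and $h\in[b]$. For all $i\in[\nu]$ set

$$x_{1,\gamma_1,j}=1,\qquad x_{l,\gamma_l,i}=\lambda_j(i)_h,\qquad x_{l',\gamma_{l'},i}=1\quad(l'\ne1,l).\tag{3}$$

Set all other variables to 0 and focus at $\varphi$. Exactly one monomial of level $\varphi$ is nonzero at this point, so (2) tends to $\lambda_j(\pi_l(j))_h$ as $T\to\infty$. By Lemma 4 the permutations can be chosen to give these limits any prescribed signs. □

For larger $d$ the tests must also read the exponents. The obstacle is that $x^a$ is monotone in the odd exponent $a$, whereas a bit of $a$ changes many times. A sum of powers $\xi^a$ can change sign often.

**Lemma 6** *For $M,D\ge1$ and signs $\varepsilon_0,\dots,\varepsilon_{D-1}\in\{-1,1\}$ there are real numbers $\xi_1,\dots,\xi_{2D}$ such that $\varepsilon_\beta\sum_\delta\xi_\delta^a>0$ for every $\beta$ and every odd $a$ with $2M\beta<a<2M(\beta+1)$.*

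**Proof.** Let $z_1,\dots,z_t$ be the numbers $2M\beta$ with $\varepsilon_{\beta-1}\ne\varepsilon_\beta$, so that $t\le D-1$. Some nontrivial sum $F(z)=\sum_{i=1}^{t+1}c_ii^{z-1}$ vanishes at all of them. These zeros are simple and there are no others. After changing its sign if necessary, $F$ therefore has sign $\varepsilon_\beta$ on the $\beta$-th interval.

Put $\xi_i=i+\eta c_i$ and $\xi_{D+i}=-i$ for $i\le t+1$, and let the remaining numbers be 0. For odd $a$ we have $\sum_\delta\xi_\delta^a=\eta aF(a)+o(\eta)$ as $\eta\to0$. A small $\eta>0$ works for the finitely many $a$ concerned. □

Evaluating such a sum directly would take $2D$ monomials with the same exponent. Instead, we place the variables in a finite plane and store one sum for each line in a few auxiliary weights. A test subtracts the terms of all other points from the lines through a given point, and $2D$ terms belonging to that point remain. Recovering a symbol from many otherwise disjoint check sums is an idea from majority-logic decoding [5] and from codes for private information retrieval [3].

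**Theorem 7** *Let $s,k,M\ge1$, $g\ge0$ and $\nu\ge\mu\ge2048$ be integers, and let $D=2^g$. Let $q$ be a prime with $q^2\ge\nu$ and $q\ge2D$. Suppose that*

$$n\ge s\nu+2s(s-1)gDq,\qquad d\ge2MD,\qquad d\ge2sD+6k\mu/M^{s-1}+1.$$

*Then $\mathcal N(n,k,d,s)$ shatters a set of cardinality at least*

$$k\nu\Bigl(\log\bigl(\mu(\nu D)^{s-1}\bigr)-2\log\log\mu-2(s-1)\log\log\nu-7s\Bigr).$$

**Proof.** Class $l$ contains the *main variables* $x_{l,i}$, $i\in[\nu]$. Split those of class 1 into $\lceil\nu/\mu\rceil$ groups of nearly equal size. Each group has between $\lfloor\mu/2\rfloor$ and $\mu$ members. The neuron is a sum of $k$ *layers*, and each layer uses every variable at most once. Layer $\kappa\in[k]$ has the base level

$$\tau_\kappa=sDM^{s-1}+3\mu(\kappa-1).$$

*The main monomials.* A layer has $\nu$ main monomials, all with coefficient 1. They are specified by three choices, made separately for each layer.

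1. For $2\le l\le s$ choose a permutation $\pi_l$ of $[\nu]$. The monomial containing $x_{1,j}$ also contains $x_{l,\pi_l(j)}$.
2. For each group $G$ choose a bijection $\pi_G:[|G|]\to G$. The monomial containing the variable $\pi_G(j)$ has level $\tau_\kappa+j$.
3. For each $x_{l,i}$ with $l<s$ choose a *digit* $\beta\in\{0,\dots,D-1\}$. The exponent of this variable lies between $2M\beta$ and $2M(\beta+1)$.

These choices are always compatible. Suppose that a monomial is to have level $\varphi$ and digits $\beta_1,\dots,\beta_{s-1}$. Since $\varphi\ge sDM^{s-1}$, we can write

$$\varphi-\sum_{l<s}M^l\beta_l=\sum_{l<s}M^{l-1}\rho_l+M^{s-1}\alpha_s$$

with integers $0\le\rho_l<M$ and $\alpha_s\ge0$. Put $\alpha_l=M\beta_l+\rho_l$ for $l<s$. The exponents $2\alpha_l+1$ then have the required level and digits. They are at most $d$, because $\alpha_l<MD$ for $l<s$ and $\alpha_s\le sD+3k\mu/M^{s-1}$.

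*The auxiliary monomials.* For each $h\in[g]$, Lemma 6 provides numbers $\xi_{h,1},\dots,\xi_{h,2D}$ such that $\psi_h(a)=\sum_\delta\xi_{h,\delta}^a$ is positive if the $h$-th bit of the digit of $a$ is 1, and negative otherwise.

Identify $[\nu]$ with a subset of $\mathbb F_q^2$ and consider the $2Dq$ lines with slopes $\delta=1,\dots,2D$. For each $l<s$, each $h\in[g]$ and each such line $\Lambda$ introduce $s$ auxiliary variables, one in each class. Layer $\kappa$ contains one monomial in these variables, with level $\tau_\kappa$ and all digits 0. If $\Lambda$ has slope $\delta$, its coefficient is

$$\sum_{i\in\Lambda\cap[\nu]}\xi_{h,\delta}^{\,a_i}\,e^{-T(\varphi_i-\tau_\kappa)^2}.\tag{4}$$

Here $a_i$ is the exponent of $x_{l,i}$ in layer $\kappa$, and $\varphi_i$ is the level of the monomial of that layer containing it. This completes the neuron, which belongs to $\mathcal N(n,k,d,s)$.

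All coefficients remain bounded as $T\to\infty$. The levels of layer $\kappa$ lie in $[\tau_\kappa,\tau_\kappa+\mu]$, and all other levels have distance at least $2\mu$ from $\tau_\kappa$. Hence, for a point focused at $\tau_\kappa$, the other layers contribute $o(e^{-T\mu^2})$ to (2).

*The tests.* Each layer $\kappa$ has three kinds of tests, one for each choice. Auxiliary variables are 0 unless stated otherwise. Main variables in classes that are not mentioned are 1.

(a) Let $2\le l\le s$, $j\in[\nu']$ and $h\in[b]$. Set $x_{1,j}=1$ and the rest of class 1 to 0. Set $x_{l,i}=\lambda_j(i)_h$ for all $i$, and focus at $\tau_\kappa$. Exactly one monomial of layer $\kappa$ is nonzero. Its contribution to (2) has absolute value at least $e^{-T\mu^2}$ and sign $\lambda_j(\pi_l(j))_h$.

(b) For a group $G$ take the labelings of Lemma 4 for the size $|G|$, regarded as maps on $G$. For each of their index pairs $(j,h)$ give every variable $i\in G$ the value $\lambda_j(i)_h$. Set the rest of class 1 to 0 and focus at $\tau_\kappa+j$. Exactly one nonzero monomial has this level, so (2) tends to $\lambda_j(\pi_G(j))_h$.

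(c) Let $l<s$, $i\in[\nu]$ and $h\in[g]$, and let $\Lambda_\delta$ be the line of slope $\delta$ through $i$. Set $x_{l,i'}=-\xi_{h,\delta}$ for $i'\in\Lambda_\delta\setminus\{i\}$. This is consistent because the lines meet only in $i$. All other main variables of class $l$, including $x_{l,i}$, are 0. Set the auxiliary variables of the $2D$ triples $(l,h,\Lambda_\delta)$ to 1 and focus at $\tau_\kappa$. Since the exponents are odd, the main monomials of layer $\kappa$ cancel all terms with index different from $i$ in the sums (4). Layer $\kappa$ thus contributes exactly

$$e^{-T(\varphi_i-\tau_\kappa)^2}\,\psi_h(a_i).$$

For large $T$ this determines the sign of (2), so the test reads the $h$-th bit of the digit of $x_{l,i}$.

Given arbitrary signs for all tests, we use Lemma 4 to choose the $\pi_l$ for (a) and the $\pi_G$ for (b), and we choose the digits according to (c). The tests are therefore shattered. Their number is

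$$k\Bigl((s-1)B(\nu)+\sum_GB(|G|)+(s-1)\nu g\Bigr).$$

Since $\log\mu-2\le\log|G|\le\log\mu$, the stated bound follows. □

Together the two constructions give the main lower bound.

**Theorem 8** *There is an absolute constant $C$ with the following property. Let $n,k,d,s\ge1$, let $L$ be given by (1), and suppose that $L\ge2$ and $d^s\le kn^{(s+1)/2}$. Then $\mathcal N(n,k,d,s)$ has VC dimension at least $kn(L-C\log(sL))$.*

**Proof.** We may assume $2^L\ge(sL)^C$ with $C$ large, since otherwise there is nothing to prove. Put

$$y=d/k^{1/s},\qquad Z=12s^2L^2.$$

Then $2^L=n^{1-1/s}y\le n^{3/2}$. Thus $2^L$ and $n$ exceed any fixed power of $Z$ that is needed below.

*Case 1: $y<2048Z$.* Here $s\ge2$, since $y=2^L$ for $s=1$. Put $L'=Ls/(s-1)$, so that $2^{L'}=ny^{s/(s-1)}$, and choose

$$M=\lceil d/2\rceil,\qquad c=\bigl\lceil(2048Z/y)^{s/(s-1)}\bigr\rceil,\qquad\nu=\lfloor n/(sc)\rfloor.$$

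Then $c^{s-1}M^s\ge k$ and $2M-1\le d$. Moreover $L'-O(\log(sL))\le\log\nu\le L'\le2L$. In particular $\nu\ge\max(1024,L)$, and so $sc\nu\ge n(1-1/L)$. Theorem 5 gives a shattered set of size at least

$$kn(1-1/L)(1-1/s)\bigl(L'-O(\log(sL))\bigr)\ge kn\bigl(L-O(\log(sL))\bigr).$$

*Case 2: $y\ge2048Z$.* Put $y_0=y/Z$ and $\nu=\lfloor(1-1/L)n/s\rfloor$, and note that $\nu\ge n/Z$. If $s\ge2$, we also have $\log n\le2L$.

If $y_0^s\le\nu$, take $\mu=\lfloor y_0^s\rfloor$ and $D=1$. This always applies for $s=1$, where $y\le n$. Otherwise take $\mu=\nu$, and let $D$ be the largest power of two with $\nu D^{s-1}\le y_0^s$. The assumption on $d$ then gives

$$D^{s-1}\le\frac{n^{(s+1)/2}}{Z^s}\cdot\frac Zn=\Bigl(\frac{\sqrt n}Z\Bigr)^{s-1}.$$

Hence $D\le\nu$, and consequently $D^s\le y_0^s$. In both situations we have

$$2048\le\mu\le\nu,\qquad D\le\min(y_0,\sqrt n/Z),\qquad(y_0/2)^s\le\mu D^{s-1}\le y_0^s.$$

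Choose a prime $q\in[\sqrt n,2\sqrt n]$ and put $M=\lfloor d/(2D)\rfloor$. We verify the remaining conditions of Theorem 7. Since $d\ge y\ge ZD$, we have $M\ge d/(4D)$ and $2sD+1\le d/2$. Further,

$$\frac{6k\mu}{M^{s-1}}\le\frac{6\cdot4^{s-1}ky_0^s}{d^{s-1}}=\frac{6\cdot4^{s-1}}{Z^s}\,d\le\frac d2.$$

Auxiliary variables occur only if $s\ge2$. In that case $g\le L$, and their number is at most $4s^2Ln/Z\le n/L$. So Theorem 7 applies and gives a shattered set of size at least

$$k\nu\bigl(s\log y+(s-1)\log n-O(s\log(sL))\bigr)=ks\nu\bigl(L-O(\log(sL))\bigr).$$

Since $s\nu\ge n(1-2/L)$, this proves the theorem. □

For unrestricted order we apply Theorem 8 with $s=\lceil\log(kn)\rceil$, which makes $L\ge\log(nd)-1$. For neurons without interaction we take $s=1$, so that $L=\log(d/k)$. With the upper bounds of Section 3 we obtain the following.

**Corollary 9** *(i) For $n\ge8$, $d\le\sqrt n$ and all $k\ge1$, read-$k$ neurons with individual degree $d$ have VC dimension $kn(\log(nd)\pm O(\log\log(kn)))$.*

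*(ii) For $4k\le d\le kn$, those of order one have VC dimension $kn(\log(d/k)\pm O(\log\log(d/k)))$.*

We now turn to inputs that take only two values. The tests (3) isolate a monomial by means of zeros. Without zeros every monomial contributes to every test. We show that the unwanted contributions have few degrees of freedom and can be subtracted using small tables.

**Lemma 10** *Let $u\ne v$ and $v\ne0$, and let $X=X_1\times\dots\times X_t$ be a product of nonempty finite sets. The elements of $X$ can be encoded by at most $\sum_i|X_i|+t|X|/k$ variables with values in $\{u,v\}$ such that every function $X\to\mathbb R$ is computed by a read-$k$ neuron whose monomials are products of $t$ distinct variables.*

**Proof.** Order each $X_i$. For $a\in X_i$ introduce a variable that has value $v$ if the $i$-th coordinate is at least $a$, and value $u$ otherwise. The first of these variables is the nonzero constant $v$, and the others have steps in distinct places. They therefore form a basis of the functions on $X_i$.

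The $|X|$ products containing one variable for each coordinate form a basis of the functions on $X$. Replace each variable that occurs in $N$ products by $\lceil N/k\rceil$ copies, and distribute its occurrences among them. There are $t|X|$ occurrences in all. □

**Theorem 11** *There is an absolute constant $C$ with the following property. Let $u\ne v$ be real numbers, let $s\ge2$, and suppose that $L=\frac1s\log(n^{s-1}/k)\ge2$. Then $\mathcal N(n,k,1,s)$ shatters a subset of $\{u,v\}^n$ of cardinality at least $kn(L-Cs\log(sL))$. Only monomials with one or with $s$ variables are needed.*

**Proof.** We may assume $v\ne0$, and $L\ge Cs\log(sL)$ with $C$ large. Put $Z=12s^2L^2$, $k_0=k^{1/(s-1)}$ and $L'=Ls/(s-1)$, so that $n/k_0=2^{L'}$. Choose

$$c=\begin{cases}\lceil k_0\rceil&\text{if }k_0\ge Z,\\ \lceil Z^s\rceil&\text{if }k_0<Z,\end{cases}\qquad\nu=\lfloor(1-1/L)n/(sc)\rfloor.$$

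Then $c\ge\max(k_0,Z)$ and $L'-O(s\log(sL))\le\log\nu\le2L$. In particular $\nu\ge\max(1024,Z)$ and $sc\nu\ge n(1-2/L)$.

We use the construction of Theorem 5 with $M=1$. All weights are then 1, and a block is simply a vector $\gamma\in\mathbb Z_c^s$. The number $kc(s-1)B(\nu)$ of tests is as large as claimed, and at least $n/L$ variables are still unused. Let $Y$ be the set of triples $(l,j,h)$, so that $|Y|\le2s\nu L$.

Call a variable *marked* in a test if (3) gives it the value 1. We now give the value $v$ to the marked variables and the value $u$ to all others. Expanding the products shows that the neuron takes the value

$$\sum_{I\subseteq[s]}u^{s-|I|}(v-u)^{|I|}N_I,\tag{5}$$

where $0^0=1$ and $N_I$ counts the monomials whose variables from the classes in $I$ are all marked. The number $N_{[s]}$ is 1 if $\lambda_j(\pi_l(j))_h=1$, and 0 otherwise. By Lemma 4 these bits can be prescribed arbitrarily. It remains to turn (5) into a fixed nonzero multiple of $N_{[s]}-\frac12$ by adding monomials in the unused variables.

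*Case 1: $k_0\ge Z$.* Once the permutations are fixed, $N_I$ depends only on $(l,j,h)$ and on the coordinates of $\gamma$ in $I$. Assign each proper subset $I$ to a class that it misses. The terms of (5) with $I\ne[s]$ then form a sum of $s$ functions, each defined on a copy of $\mathbb Z_c^{s-1}\times Y$. We subtract these functions, together with the constant $(v-u)^s/2$, by means of $s$ tables from Lemma 10. Only the weights of the tables depend on the permutations; the encodings do not. The result is $(v-u)^s(N_{[s]}-\frac12)$.

Since $k_0\ge s$, we have $c^{s-1}\le k(1+1/k_0)^{s-1}\le3k$. Using $sc\nu\le n$ and $c,\nu\ge Z$, we find that the number of variables needed for the tables is at most

$$s(sc+|Y|+3s|Y|)\le s^2c+8s^3\nu L\le n\Bigl(\frac s\nu+\frac{8s^2L}c\Bigr)\le\frac nL .$$

*Case 2: $k_0<Z$.* Now $c\ge sk$. Take as blocks the vectors

$$(a+\kappa,\ a+2\kappa,\ \dots,\ a+s\kappa),\qquad a\in\mathbb Z_c,\quad0\le\kappa<k.$$

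They form $k$ cosets as required, and any two coordinates determine a block. Hence only the tested block contributes to $N_I$ when $|I|\ge2$. It follows that $N_I=N_{[s]}$ whenever $I\supseteq\{1,l\}$. The coefficients of these terms in (5) add up to $(v-u)^2v^{s-2}\ne0$.

For every other $I$, the number of blocks agreeing with $\gamma$ on $I$ is $kc$, $k$ or 1, according to whether $|I|$ is 0, 1 or larger. Each such block contributes 1 if $1\in I$, the number of $i$ with $\lambda_j(i)_h=1$ if $l\in I$, and $\nu$ if $I$ contains neither. So these terms depend only on $(l,j,h)$. A single table on $Y$, which needs at most $2|Y|\le n/L$ variables, turns (5) into $(v-u)^2v^{s-2}(N_{[s]}-\frac12)$. □

A neuron of total degree at most $s$ belongs to $\mathcal N(n,k,s,s)$ if it is read-$k$. Replacing $d=1$ by $d=s$ raises $L$ by only $\log s$. For fixed $s$, Theorems 1 and 11 therefore match.

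The same holds when sparseness is measured by the number $r$ of monomials. With $k=\lfloor s(r-n)/n\rfloor$, the neurons of Theorem 11 have at most $kn/s+n\le r$ monomials. Conversely, there are at most $N=(n+1)^s$ monomials of total degree at most $s$. Shattering $m\ge r$ points thus requires $2^m\le(eN/r)^r(em/r)^r$, which gives $m\le(1+o(1))r\log(N/r)$ when $N/r\to\infty$.

**Corollary 12** *Fix $s\ge2$ and a set $A\subseteq\mathbb R$ with at least two elements. Consider neurons of total degree at most $s$ on $A^n$, and let $n\to\infty$.*

*(i) If $k=o(n^{s-1})$, the read-$k$ neurons have VC dimension $(1+o(1))(kn/s)\log(n^{s-1}/k)$.*

*(ii) If $r/n\to\infty$ and $r=o(n^s)$, the neurons with at most $r$ monomials have VC dimension $(1+o(1))\,r\log(n^s/r)$.*

## 5 Conclusions

For fixed order, large $L$ and $d^s\le kn^{(s+1)/2}$, counting structures gives the VC dimension of read-$k$ neurons with the correct leading constant. Writing

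$$L=\log n+\log d-\frac{\log(kn)}s$$

separates the contributions. An occurrence of a variable carries $\log n$ bits through the choice of the variable and $\log d$ bits through its exponent, and each monomial loses $\log(kn)$ bits because the monomials are unordered. The order of interaction is irrelevant only to the extent that this loss is small. For $k=n$ and $d=1$, for instance, the VC dimension is $O(n^2)$ at order two, asymptotic to $\frac13n^2\log n$ at order three, and asymptotic to $n^2\log n$ at unrestricted order.

Two questions remain open. We have not determined the second-order term. We also do not know how far the range of $d$ can be extended. Some restriction is necessary, since the VC dimension is bounded independently of the degree [9]. In our construction the limit arises because the number of stored lines must be small compared with the number of variables, which allows only about $\sqrt n$ slopes. It would be interesting to know whether the counting bound ceases to be exact beyond $d^s=kn^{(s+1)/2}$.
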